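\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}

\title{Conformal Prediction with Cellwise Outliers:\\
One Outlier Is Worth $\sqrt d$ Missing Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction equips any model with valid prediction intervals, but the guarantee is lost when cells of the test feature are corrupted. Detect-then-impute methods restore a coverage guarantee if every outlier is detected, and in experiments they compete with an oracle that is told which cells to mask. This paper determines when such an oracle can be matched. Suppose that $k$ of the $d$ cells, at random positions, take arbitrary values. We show that they cost as much as $k\sqrt d+\theta^2k^2$ cells missing completely at random. Here $\theta$ is a tail parameter, and $\theta^2$ has order $\log(d/k)$ for sub-Gaussian tails. If the oracle misses many more cells than this, a new wrapper around any model and imputation rule, \texttt{TDI-CP}, attains the oracle's mean squared error up to a factor $1+o(1)$. Only a moment condition is required: the outliers need not be detectable, and the covariance of the features is unrestricted. If the oracle misses many fewer cells, every method can be worse by an unbounded factor. The intervals of \texttt{TDI-CP} have distribution-free $1-\alpha$ coverage in finite samples. The results are statistical, and the wrapper is not computationally efficient.
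\end{abstract}

\section{Introduction}

Prediction models are usually trained on curated records and then applied to records that nobody has checked. A failed sensor or a mistyped laboratory value spoils a few entries of such a record and leaves the others intact. These entries are called \emph{cellwise outliers} \citep{alqallaf}. Formally, we have clean i.i.d.\ data from a law $P$ on $\mathbb R^d\times\mathbb R$. For a further pair $(X,Y)\sim P$ we see only
\begin{equation}\label{eq:model}
\tilde X_j=\begin{cases}X_j,&j\notin O^*,\\ Z_j,&j\in O^*,\end{cases}
\end{equation}
where the set $O^*\subseteq[d]$ is unknown and $Z$ is arbitrary. The task is to give a short prediction interval (PI) for $Y$ with coverage $1-\alpha$. Ordinary conformal prediction \citep{vovk} does not apply, since $\tilde X$ and the clean features have different laws.

\citet{peng} introduced this task and proposed to detect the outliers, impute them, and process the calibration features in a matching way. Their \texttt{JDI-CP} has coverage $1-2\alpha$ when the detector examines each cell separately and never misses an outlier. They assess length by simulation, against an oracle that knows $O^*$ and treats those cells as missing. This leaves open the premise of the whole approach: \emph{is an outlier at an unknown position really no worse than a missing value, and if it is worse, by how much?}

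We answer by finding the rate at which outliers can be exchanged for missing values. Let at most $k$ cells be corrupted, at random positions. Let $r^2$ be the mean squared error of a given model and imputation rule when a fraction $\delta$ of the cells is missing completely at random and none is corrupted. The comparison is governed by
\begin{equation}\label{eq:Lambda}
\Lambda^2=\frac{k^2}{d\delta^2}+\frac{\theta^2k^2}{d\delta},
\end{equation}
where $\theta$ is the tail parameter of Assumption~\ref{as:moment}. The main difficulty is that nothing is assumed about the dependence between cells. They may be duplicated or nearly collinear, so that very different sets of outliers explain $\tilde X$ equally well. Our \emph{tournament detection-imputation} method (\texttt{TDI-CP}) therefore does not try to recover $O^*$. It selects a mask whose prediction changes little when any competing mask is added to it.

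We make three contributions. (1) For $\Lambda\le1/10$, \texttt{TDI-CP} has mean squared error at most $(1+C\Lambda^2)r^2$ against all outlier values, with a corresponding bound on PI length (Theorem~\ref{thm:upper}). (2) In the worst case, every method has error at least $c\Lambda r$, even if it knows $P$ (Theorem~\ref{thm:lower}). The two bounds locate the critical number of missing cells at $k\sqrt d+\theta^2k^2$, with no logarithmic gap. (3) The PI has finite-sample coverage $1-\alpha$ for every $P$. For Gaussian data with any covariance and $k=o(\sqrt{d/\log d})$, it is asymptotically no longer than that of an oracle which misses a vanishing fraction of the cells (Corollary~\ref{cor:gauss}).

\section{Related work}

\textbf{Cellwise outliers.}
\citet{ddc} detect deviating cells by predicting each cell from the others. The regression methods of \citet{celllts} and \citet{centofanti} clean a new feature vector in a similar manner before predicting from it. \citet{diakonikolas} study Gaussian linear regression with corrupted \emph{training} cells, and find the same optimal error for corruption as for \emph{adversarial} deletion. Our benchmark is random deletion at test time. We know of no earlier oracle inequality against this benchmark for general models and dependent features.

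\textbf{Conformal prediction with imperfect features.}
\citet{zaffran} treat missing values at known positions by masking pairs of points jointly, and \citet{peng} use joint masks for detected outliers. We borrow the joint mask, but apply it to two candidate explanations of one point. Our coverage result replaces the detection assumptions of \citet{peng} by an assumption on the positions, so neither result contains the other. Calibrating an upper bound on the attacked score is an idea from \citet{gendler}.

\textbf{Sparse attacks.}
The closest threshold result is that of \citet{delgosha}, for classifying a Gaussian mixture when an adversary chooses $k$ cells. With identity covariance and equally informative cells, they show that $k=o(\sqrt{d/\log d})$ is harmless and $k\ge\sqrt d\log d$ is fatal. Their general upper bound has a factor that depends on the covariance, and they prove optimality in the diagonal case. Randomized ablation \citep{levine} averages a black box over random masks, as we do. Its certificate needs a good chance that every corrupted cell is masked, so it keeps only $O(d/k)$ cells. We can keep almost all cells. Random positions have also been used in place of design conditions in sparse regression \citep{chandrasekaran}.

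\textbf{Tools.}
Our selection rule has the form of the bandwidth selector of \citet{gl}. Its analysis uses the orthogonal expansion of functions on a biased cube \citep[Chapter~8]{odonnell}. The lower bound adapts the two-point argument for contamination models \citep{huber,chen}.

\section{Problem setup and oracle benchmark}

We write $\nu_t$ for the law of a random subset of $[d]$ that contains each cell independently with probability $t$, and $\|\cdot\|_p$ for the $L_p$ norm of a random variable. The letters $c,C$ denote positive universal constants. For $n$ numbers, $\hat q^+_\alpha$ is the $\lceil(1-\alpha)(n+1)\rceil$th smallest, or $+\infty$ if this index exceeds $n$. The clean data form three independent parts: a training set, a scale set of $n_s$ unlabeled features, and a calibration set $\{(X_i,Y_i)\}_{i=1}^n$. All statements are conditional on the training set.

\subsection{Contamination and imputation}

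Fix a known integer $k\ge1$ and put $\epsilon=k/d$.

\begin{assumption}[Random positions]\label{as:pos}
The set $O^*$ has at most $k$ elements and is independent of $(X,Y)$ and the clean data. Its law is invariant under permutations of $[d]$.
\end{assumption}

The values $Z$ may depend on $X$, $Y$, $O^*$ and the clean data. If cells are corrupted independently with probability $\epsilon_0$, as in the simulations of \citet{peng}, the assumption holds conditionally on $|O^*|\le k$. This event fails with probability at most $(e\epsilon_0d/k)^k$. Some randomness is needed for a comparison with random deletion: if $Y$ equals the first of $d$ independent cells, one targeted outlier destroys all information about it.

A model $\hat\mu$ and an imputation rule $\mathbf I$ are fitted on the training set. For a mask $W\subseteq[d]$, let
\[
m_W(x)=\hat\mu(\mathbf I(x,W))
\]
be the prediction after the cells in $W$ have been imputed. The only structure we use is that $m_W(x)$ does not depend on $(x_j)_{j\in W}$.

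\subsection{An oracle with missing cells}

Fix $\delta\in(0,1)$. The oracle sees the clean feature outside an independent mask $W\sim\nu_\delta$, and it knows $W$. Its risk, assumed finite, is
\[
r^2=\E\{Y-m_W(X)\}^2 .
\]
For each $x$, expand the prediction in the orthonormal basis of $L_2(\nu_\delta)$:
\begin{equation}\label{eq:anova}
m_W(x)=\sum_{S\subseteq[d]}a_S(x)\prod_{j\in S}\frac{\one\{j\in W\}-\delta}{\sqrt{\delta(1-\delta)}} .
\end{equation}
Thus $a_\emptyset$ is the prediction averaged over masks, and $a_S$ is the interaction effect of masking the cells in $S$. By orthonormality,
\begin{equation}\label{eq:pyth}
r^2=\|Y-a_\emptyset(X)\|_2^2+\sigma^2,\qquad \sigma^2:=\sum_{S\ne\emptyset}\|a_S(X)\|_2^2 .
\end{equation}

\begin{assumption}[Moment condition]\label{as:moment}
There are $p>2$ and $K\ge1$ such that $\|a_S(X)\|_p\le K\|a_S(X)\|_2$ for every $S\ne\emptyset$. The \emph{tail parameter} is $\theta=K(d/k)^{1/p}$.
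\end{assumption}

The assumption does not involve $Y$, and the model may be misspecified. If $X$ is Gaussian with any covariance and every $m_W$ is a polynomial of degree at most $D$, Gaussian hypercontractivity gives $K=(p-1)^{D/2}$. If $X$ is log-concave and every $m_W$ is linear, it holds with $K=Cp$. For an additive model with mean imputation it is a condition on single cells, whatever their dependence. By \emph{sub-Gaussian tails} we mean the case $p=\log(d/k)$ and $K\asymp\sqrt p$, in which $\theta^2\asymp\log(d/k)$.

\subsection{Necessity of a larger missing rate}

We first show that the oracle is out of reach when $\Lambda$ is large.

\begin{theorem}\label{thm:lower}
There are numbers $\rho_k\ge c$, with $\rho_k\to1$ as $k\to\infty$, for which the following holds. Let $\delta\le1/2$, $2<p\le\log(d/k)$, $K\ge C\sqrt p$ and $\theta^2\le d/k$. There exist a law $P$, linear predictions $m_W$ with $r>0$, and a contamination, satisfying Assumptions~\ref{as:pos} and~\ref{as:moment}, such that:
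\begin{enumerate}
\item[(1)] every prediction $\hat Y$ based on $\tilde X$ has $\PP\{|Y-\hat Y|\ge c\Lambda r\}\ge\rho_k/4$;
\item[(2)] every PI with coverage at least $1-\alpha$ has length at least $c\Lambda r$ with probability at least $\rho_k/2-2\alpha$.
\end{enumerate}
The procedures may know all the distributions involved, and $Z$ is independent of $(X,Y,O^*)$ and the clean data.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $\delta=k/d$ shows that an oracle which masks about $k$ cells can beat every method by a factor $c\sqrt d$. The near equality seen in simulations therefore cannot hold in general.

The two terms of $\Lambda^2$ come from different examples. In the first, every value is recorded twice. The oracle loses a value only if both copies are missing, while one outlier makes the copies disagree. In the second, the outliers imitate rare genuine values. A cell-by-cell threshold flags every outlier in that example, so sure detection does not remove the obstruction. The second example also shows that some tail condition is needed.

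\section{Tournament detect-then-impute conformal prediction}

From now on $4k\le d$ and $\delta\ge2\epsilon$. Both conditions follow from $\Lambda\le1/10$. The candidate masks are
\[
\cM=\{O\subseteq[d]:k\le|O|\le4k\},
\]
and $\pi$ denotes $\nu_\epsilon$ conditioned on $\cM$.

\subsection{Tournament detection-imputation}

\textbf{Imputation.} Given a mask $O$, we mask further cells at random and average:
\begin{equation}\label{eq:f}
f_O(x)=\E_{V\sim\nu_t}\,m_{O\cup V}(x),\qquad t=\frac{\delta-\epsilon}{1-\epsilon}.
\end{equation}
Since $\PP\{j\in O\cup V\}-\delta=(1-t)(\one\{j\in O\}-\epsilon)$, the expansion \eqref{eq:anova} gives, for every $O\subseteq[d]$,
\begin{equation}\label{eq:fexp}
f_O(x)=\sum_S\gamma^{|S|}a_S(x)u_S(O),\qquad
u_S(O)=\prod_{j\in S}(\one\{j\in O\}-\epsilon),\qquad
\gamma^2=\frac{1-\delta}{\delta(1-\epsilon)^2}\le\frac1\delta .
\end{equation}

\textbf{Penalty.} Some masks are damaging for every input, for example those that remove both copies of an important value. Random outliers seldom produce such a mask, so it should receive a large penalty. Let $\hat s_S$ be twice the root mean square of $a_S$ over the scale set, and define
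\begin{equation}\label{eq:J}
J(O,O')=\sum_{B\subseteq O'}\ \sum_{\substack{A\subseteq[d]\setminus B\\|A|<|B|}}
\gamma^{|A|+|B|}\,\theta^{|B|-|A|}\,\hat s_{A\cup B}\,|u_A(O)| .
\end{equation}
The penalty $\psi:\cM\to[0,\infty)$ is the unique solution of the quadratic program
\begin{equation}\label{eq:psi}
\text{minimize }\ \E_{O\sim\pi}\psi(O)^2\quad\text{subject to}\quad
\psi(O)+\psi(O')\ge J(O,O')\ \text{ for all }O,O'\in\cM .
\end{equation}

\textbf{Detection.} Each candidate is compared with every competitor through their joint mask:
\begin{equation}\label{eq:T}
T_O(x)=\psi(O)+\max_{O'\in\cM}\big\{|f_{O\cup O'}(x)-f_O(x)|-\psi(O')\big\}.
\end{equation}
We select $\hat O\in\arg\min_{O\in\cM}T_O(\tilde X)$ and predict $\hat Y=f_{\hat O}(\tilde X)$.

\begin{lemma}\label{lem:cert}
If $O\in\cM$ contains $O^*$, then for all outlier values
\[
|Y-\hat Y|\le R(X,Y,O):=|Y-f_O(X)|+2T_O(X).
\]
\end{lemma}

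The selected mask may leave outliers in place. \citet[Theorem~3.5]{peng} show that an unrestricted surviving outlier can force an arbitrarily long PI. Here the survivors are restricted, since they move the prediction by at most $2T_O(X)$.

\subsection{Calibration}

The bound in Lemma~\ref{lem:cert} involves only a clean pair and a mask, so it can be calibrated with simulated masks. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{\texttt{TDI-CP}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Scale and calibration sets, $\tilde X$, $\hat\mu$, $\mathbf I$, and parameters $k,\delta,\theta,\alpha$.
\STATE Compute $\psi$ from \eqref{eq:J} and \eqref{eq:psi}.
\STATE $\hat O\gets\arg\min_{O\in\cM}T_O(\tilde X)$ and $\hat Y\gets f_{\hat O}(\tilde X)$.
\FOR{$i=1,\dots,n$}
\STATE Draw an independent $O_i\sim\pi$ and set $R_i\gets R(X_i,Y_i,O_i)$.
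\ENDFOR
\ENSURE $\hat C^{\rm TDI}(\tilde X)=\hat Y\pm\hat q^+_\alpha(\{R_i\}_{i=1}^n)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:cover}
Under Assumption~\ref{as:pos}, for every $P$, $\hat\mu$, $\mathbf I$ and $\theta$,
\[
\PP\{Y\in\hat C^{\rm TDI}(\tilde X)\}\ge1-\alpha .
\]
\end{proposition}

Both statements are proved in Appendix~\ref{app:cover}. A wrong value of $\theta$ can only affect the length of the PI.

\section{Efficiency analysis without detectability}

The next theorem is our main result.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:pos} and~\ref{as:moment} hold, $\Lambda\le1/10$, and $n_s\ge64Lk\log(d/k)$, where $L=(2K^p)^{2/(p-2)}$. For all outlier values:
\begin{enumerate}
\item[(1)] the prediction satisfies
\[
\E(Y-\hat Y)^2\le(1+C\Lambda^2)\,r^2;
\]
\item[(2)] for every $\beta\in(0,\alpha)$, the half-length of the PI satisfies
\[
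\E\,\hat q^+_\alpha(\{R_i\}_{i=1}^n)\le
\E\,\hat q^+_{\alpha-\beta}\big(\{|Y_i-a_\emptyset(X_i)|\}_{i=1}^n\big)+C\Lambda r/\sqrt\beta .
\]
\end{enumerate}
\end{theorem}

The first term on the right in (2) is the half-length of an ordinary split conformal PI on \emph{uncontaminated} data. It belongs to the model $a_\emptyset$, whose risk is at most $r^2$ by \eqref{eq:pyth}.

The proof is in Appendix~\ref{app:upper}. It must control $f_{O\cup O'}(X)-f_O(X)$ when the true mask $O$ is independent of $X$ but the competitor $O'$ is chosen with knowledge of both. We sort the terms of \eqref{eq:fexp} by their degree $i$ in $O$ and their degree $j$ in $O'$. In mean square, each degree in $O$ contributes a small factor $\epsilon/\delta$, and each degree in $O'$ a large factor of order $k/\delta$. Their product is the first term of $\Lambda^2$, so the terms with $j\le i$ need no tail condition. When $j>i$, we truncate the coefficients. The part below the truncation level is bounded independently of $X$ and is absorbed by the penalty. Each of the $j-i$ unmatched degrees then costs the second term of $\Lambda^2$.

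Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the exchange rate.

\begin{corollary}\label{cor:rate}
Let $\delta^*=(k\sqrt d+\theta^2k^2)/d$, and consider a sequence of parameters in the range of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(1)] If $\delta/\delta^*\to\infty$, then \texttt{TDI-CP}, with $n_s$ as above, has risk at most $(1+o(1))r^2$ uniformly over all problems satisfying Assumptions~\ref{as:pos} and~\ref{as:moment}.
\item[(2)] If $\delta/\delta^*\to0$, there is a sequence of such problems on which the risk of every method, divided by $r^2$, tends to infinity.
\end{enumerate}
In particular, the oracle can be matched uniformly at some missing rate $\delta\to0$ if and only if $\theta k=o(\sqrt d)$.
\end{corollary}

Table~\ref{tab} shows two cases. With sub-Gaussian tails and $k\le\sqrt d/\log d$, the first term of $\delta^*$ dominates, and each outlier is worth order $\sqrt d$ missing cells.

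\begin{table}[ht]
\centering
\caption{The exchange rate, up to constant factors, for two tail classes.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Tails & Missing cells equivalent to $k$ outliers & Some $\delta\to0$ suffices iff\\
\midrule
Sub-Gaussian & $k\sqrt d+k^2\log(d/k)$ & $k=o(\sqrt{d/\log d})$\\
Fixed $p$ and $K$ & $k\sqrt d+k^{2-2/p}d^{2/p}$ & $k=o(d^{(p-2)/(2p-2)})$\\
\bottomrule
\end{tabular}
\end{table}

For Gaussian data we can also compare lengths with the exact constant. Let $z_{1-\alpha/2}$ be the standard normal quantile.

\begin{corollary}\label{cor:gauss}
Let $(X,Y)$ be centered and jointly Gaussian, let every $m_W$ be linear, and let Assumption~\ref{as:pos} hold. Fix $\alpha$, take $\theta^2=e^2\log(d/k)$ and $n_s\ge Ck\log^2d$, and let $n,d\to\infty$ with $k\sqrt d+k^2\log d=o(\delta d)$. Then, uniformly over all covariance matrices and outlier values,
\[
\E\,|\hat C^{\rm TDI}(\tilde X)|\le(1+o(1))\,2z_{1-\alpha/2}\,r .
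\]
\end{corollary}

Here $2z_{1-\alpha/2}r$ is the root mean square length of the exact PI centered at $m_W(X)$, for an oracle that knows $W$ and $P$. Singular covariance matrices are allowed.

\section{Conclusion}

Under a moment condition, $k$ randomly placed outliers with arbitrary values can be exchanged for about $k\sqrt d+\theta^2k^2$ randomly missing cells, and in general for no fewer. This justifies the detect-then-impute principle without any guarantee that the outliers are found, and it identifies the oracle against which such methods can be judged. Our results have three limitations. First, \texttt{TDI-CP} searches over $d^{O(k)}$ masks and averages over all masks, and we report no experiments. Second, we prove no upper bound for $\Lambda>1/10$, so the growth of the loss beyond the threshold is not determined. Third, the lower bound is a worst case over each tail class, and a particular law such as the Gaussian may be easier.

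\begin{thebibliography}{99}
\small
\bibitem[Alqallaf et~al.(2009)]{alqallaf} F.~Alqallaf, S.~Van Aelst, V.~J. Yohai and R.~H. Zamar. Propagation of outliers in multivariate data. \emph{Ann. Statist.} 37, 2009.
\bibitem[Centofanti et~al.(2026)]{centofanti} F.~Centofanti, M.~Hubert and P.~J. Rousseeuw. Cellwise and casewise robust multivariate regression with inference. arXiv:2605.08002, 2026.
\bibitem[Chandrasekaran et~al.(2025)]{chandrasekaran} G.~Chandrasekaran, R.~Meka and K.~Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.
\bibitem[Chen et~al.(2018)]{chen} M.~Chen, C.~Gao and Z.~Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 2018.
\bibitem[Delgosha et~al.(2021)]{delgosha} P.~Delgosha, H.~Hassani and R.~Pedarsani. Robust classification under $\ell_0$ attack for the Gaussian mixture model. arXiv:2104.02189, 2021.
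\bibitem[Diakonikolas et~al.(2025)]{diakonikolas} I.~Diakonikolas, J.~Diakonikolas, D.~M. Kane, J.~C.~H. Lee and T.~Pittas. Linear regression under missing or corrupted coordinates. arXiv:2509.19242, 2025.
\bibitem[Gendler et~al.(2022)]{gendler} A.~Gendler, T.-W. Weng, L.~Daniel and Y.~Romano. Adversarially robust conformal prediction. \emph{ICLR}, 2022.
\bibitem[Goldenshluger and Lepski(2011)]{gl} A.~Goldenshluger and O.~Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 2011.
\bibitem[Huber(1964)]{huber} P.~J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 1964.
\bibitem[Kaas and Buhrman(1980)]{kaas} R.~Kaas and J.~M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statist. Neerlandica} 34, 1980.
\bibitem[Levine and Feizi(2020)]{levine} A.~Levine and S.~Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. \emph{AAAI}, 2020.
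\bibitem[O'Donnell(2014)]{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Peng et~al.(2025)]{peng} Q.~Peng, Y.~Bao, H.~Ren, Z.~Wang and C.~Zou. Conformal prediction with cellwise outliers: a detect-then-impute approach. \emph{ICML}, 2025. arXiv:2505.04986.
\bibitem[Raymaekers and Rousseeuw(2026)]{celllts} J.~Raymaekers and P.~J. Rousseeuw. Least trimmed squares regression with missing values and cellwise outliers. arXiv:2603.04632, 2026.
\bibitem[Rousseeuw and Van den Bossche(2018)]{ddc} P.~J. Rousseeuw and W.~Van den Bossche. Detecting deviating data cells. \emph{Technometrics} 60, 2018.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Vovk et~al.(2005)]{vovk} V.~Vovk, A.~Gammerman and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
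\bibitem[Zaffran et~al.(2023)]{zaffran} M.~Zaffran, A.~Dieuleveut, J.~Josse and Y.~Romano. Conformal prediction with missing values. \emph{ICML}, 2023.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Technical Proofs}

Throughout, we write $\Lambda^2=\lambda_1^2+\lambda_2^2$, where
\[
\lambda_1^2=k\epsilon/\delta^2,\qquad \lambda_2^2=\theta^2k\epsilon/\delta .
\]

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Put $\epsilon_0=\epsilon/1000$ and $\eta=\epsilon_0/(1-\epsilon_0)\le\epsilon$. We use one construction with two choices of parameters:
\[
(b,M)=(2,1)\qquad\text{or}\qquad(b,M)=(1,\theta/(2C_0)).
\]
Here $C_0\ge1$ is the universal constant in \eqref{eq:lin} below. We require $K\ge4C_0\sqrt p$, so that $\theta/(2C_0)\ge2$. In both cases $\eta M^2\le\theta^2\epsilon\le1$.

Split the cells into $N=\lfloor d/b\rfloor\ge d/3$ blocks of size $b$. A leftover cell is zero in both $X$ and $Z$, and we ignore it. Let $\Theta,\Theta',\omega_1,\dots,\omega_N$ be uniform signs and let $\zeta_1,\dots,\zeta_N$ be Bernoulli$(\eta)$, all independent. Put $\xi_l=(1-\zeta_l)\omega_l+M\zeta_l$. Every cell of $X$ in block $l$ equals $\Theta\xi_l$, the label is $Y=\sum_jX_j$, and $Z_j=\Theta'M$. Draw an independent $O^\circ\sim\nu_{\epsilon_0}$. Set $O^*=O^\circ$ if $|O^\circ|\le k$, and $O^*=\emptyset$ otherwise. Assumption~\ref{as:pos} holds.

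\emph{Oracle risk.} Let $\hat\mu(x)=\sum_jx_j$. Impute a masked cell from its own block if possible. Otherwise use the average value of the observed blocks, or zero if there are none. Each $m_W$ is then linear. The number $\ell$ of fully masked blocks is binomial$(N,\tau)$ with $\tau=\delta^b\le1/2$. Given $\ell<N$, the mean squared error is $b^2\operatorname{Var}(\xi_1)N\ell/(N-\ell)$. We have $\E\xi_1^2\le2$ and
\[
\E\Big[\frac{\ell}{N-\ell};\ \ell<N\Big]\le2\,\E\frac{\ell}{N-\ell+1}
=2\sum_{i=1}^N\binom N{i-1}\tau^i(1-\tau)^{N-i}\le\frac{2\tau}{1-\tau}.
\]
The event $\ell=N$ contributes at most $8N^2\tau^N\le8N\tau$. Hence $0<r^2\le Cd\delta^b$.

\emph{Moment condition.} Each $a_S$ is linear, so for some $w\in\mathbb R^N$,
\[
\Theta\,a_S(X)=\sum_lw_l(1-\zeta_l)\omega_l+MU+M\eta\sum_lw_l,\qquad U=\sum_lw_l(\zeta_l-\eta).
\]
The three terms are orthogonal. Thus $\|a_S(X)\|_2$ is at least the modulus of the third term. It is also at least $|w|/\sqrt2$, where $|w|$ is the Euclidean norm. By Khintchine's inequality, the first term has $L_p$ norm at most $\sqrt p\,|w|$.

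Let $h=\log(1/\eta)\ge p$. Since $\E e^{h\zeta_l^2}\le2$, each $\zeta_l$ has sub-Gaussian norm at most $h^{-1/2}$. So $U$ has sub-Gaussian norm at most $C|w|h^{-1/2}$ \citep[Section~2.6]{vershynin}, and $\|U\|_h\le C|w|$. Also $\|U\|_2\le\sqrt\eta\,|w|$. Writing $1/p=\kappa/2+(1-\kappa)/h$, H\"older's inequality gives
$\|U\|_p\le C\eta^{\kappa/2}|w|\le Ce\,\eta^{1/p}|w|$. Therefore
\begin{equation}\label{eq:lin}
\|a_S(X)\|_p\le C_0(\sqrt p+M\eta^{1/p})\|a_S(X)\|_2 .
\end{equation}
The factor is at most $K/4+K/2$, so Assumption~\ref{as:moment} holds.

\emph{Two indistinguishable experiments.} For $s=\pm1$, experiment $s$ fixes $(\Theta,\Theta')=(s,-s)$ and corrupts all of $O^\circ$. The corrupted blocks are then independent. If $b=1$, a cell equals $sM$ with probability $(1-\epsilon_0)\eta=\epsilon_0$, equals $-sM$ with probability $\epsilon_0$, and is otherwise a uniform sign. If $b=2$, then $\PP\{\xi_l=1\}=1/(2-2\epsilon_0)$. Each of the two mixed blocks has probability $\epsilon_0/2$, and each of the two constant blocks has probability $(1-\epsilon_0)/2$.

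In both cases the law of $\tilde X$ does not depend on $s$. Couple the experiments so that they have the same $\tilde X$, and denote their labels and corrupted sets by $Y^\pm$ and $O^\pm$. In experiment $s$,
\[
s\Big(Y^s-\sum_j\tilde X_j\Big)=\sum_{j\in O^s}(sX_j+M),
\]
and every summand is nonnegative. Hence $Y^+-Y^-\ge MG$, where $G$ counts the blocks of experiment $+$ that have $\xi_l>0$ and their first cell in $O^+$. The variable $G$ is binomial, with $\E G\ge N\epsilon_0/2\ge k/6000$. Let
\[
\mathcal E=\{G\ge\E G/2,\ |O^+|\le k,\ |O^-|\le k\}.
\]
We have $\PP\{|O^\pm|>k\}\le(k/1000)^{k+1}/(k+1)!\le(e/1000)^{k+1}$. The Paley--Zygmund and Chebyshev inequalities then give
\[
\PP(\mathcal E)\ge\rho_k:=\max\Big\{\frac1{24004},\,1-\frac{24000}k\Big\}-2\Big(\frac e{1000}\Big)^{k+1}\ge2\cdot10^{-5}.
\]

On $\mathcal E$ we have $O^*=O^\circ$ in both experiments, and $Y^+-Y^-\ge\Delta:=Mk/12000$. Run any procedure with the same clean data and random seed in both. On $\mathcal E$, its prediction misses one of $Y^\pm$ by at least $\Delta/2$, and a PI shorter than $\Delta$ fails to cover one of them. Each value of $(\Theta,\Theta')$ has probability $1/4$. It follows that $\PP\{|Y-\hat Y|\ge\Delta/2\}\ge\rho_k/4$.

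For a valid PI, it also follows that the event ``$\mathcal E$ holds and the PI is shorter than $\Delta$'' has probability at most $4\alpha$ in the coupling. In the original problem, the length is therefore at least $\Delta$ with probability at least $(\rho_k-4\alpha)/2$.

Finally, $\Delta/r\ge cMk/\sqrt{d\delta^b}$. This is at least $c\lambda_1$ for $b=2$ and at least $c\lambda_2$ for $b=1$. We choose the case with the larger bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert} and Proposition~\ref{prop:cover}}\label{app:cover}

\begin{proof}
For $O,O'\in\cM$ and any $x$, definition \eqref{eq:T} gives
\[
|f_{O\cup O'}(x)-f_O(x)|\le T_O(x)-\psi(O)+\psi(O').
\]
Add the same inequality with $O$ and $O'$ exchanged. The penalties cancel, and we obtain $|f_O(x)-f_{O'}(x)|\le T_O(x)+T_{O'}(x)$. By the choice of $\hat O$, this yields $|f_O(\tilde X)-\hat Y|\le2T_O(\tilde X)$. Neither $f_O$ nor $T_O$ depends on the cells in $O$. If $O\supseteq O^*$, we may therefore replace $\tilde X$ by $X$ in both. This proves the lemma.

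For the proposition, draw an independent size from the distribution of sizes under $\pi$. It is at least $k$, so we can enlarge $O^*$ to a set $O$ of that size by adding uniformly chosen cells. The law of $O$ is permutation invariant and has the same size distribution as $\pi$, so $O\sim\pi$. Moreover, $O$ is independent of $(X,Y)$, the clean data and the $O_i$. Given the scale set, $R_1,\dots,R_n$ and $R(X,Y,O)$ are thus i.i.d. Hence $R(X,Y,O)\le\hat q_\alpha^+(\{R_i\}_{i=1}^n)$ with probability at least $1-\alpha$, and the lemma completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We work under the hypotheses of the theorem. Let $O\sim\pi$ be independent of $(X,Y)$ and the scale set. Expectations and norms are over all three. Since $k\ge1$ and $\delta<1$, both $\epsilon/\delta$ and $k\epsilon$ are at most $\Lambda^2\le1/100$.

A binomial variable with integer mean $k$ has median $k$ \citep{kaas}. By Markov's inequality, it exceeds $4k$ with probability at most $1/4$. So $\nu_\epsilon(\cM)\ge1/4$ and $\pi\le4\nu_\epsilon$. Under $\nu_\epsilon$, the functions $u_S$ are orthogonal with mean square at most $\epsilon^{|S|}$. Consequently, for any real numbers $v_S$,
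\begin{equation}\label{eq:orth}
\E\Big(\sum_Sv_Su_S(O)\Big)^2\le4\sum_S\epsilon^{|S|}v_S^2 .
\end{equation}

We need three lemmas. The first bounds the truncation error of one coefficient.

\begin{lemma}\label{lem:trunc}
For $S\ne\emptyset$ and integers $1\le l\le4k$,
\[
\E\big[a_S(X)^2\,\one\{|a_S(X)|>\theta^l\hat s_S\}\big]\le2(\theta^2\epsilon)^l\|a_S(X)\|_2^2 .
\]
\end{lemma}

\begin{proof}
Write $a=a_S(X)$. We may assume $\|a\|_2=1$. For $y>0$, we have $\E[a^2;|a|>y]\le K^py^{2-p}$. Taking $y=\sqrt L$ shows that $\min(a^2/L,1)$ has mean at least $1/(2L)$. If $\hat s_S<1$, the average of this variable over the scale set is below $1/(4L)$, which is at most half its mean. By the multiplicative Chernoff bound,
\[
\PP\{\hat s_S<1\}\le e^{-n_s/(16L)}\le\epsilon^{4k}\le(\theta^2\epsilon)^l .
\]
As $X$ is independent of $\hat s_S$, this event contributes at most $(\theta^2\epsilon)^l$ to the expectation. Since $\theta^{-p}=\epsilon K^{-p}$ and $K\ge1$, its complement contributes at most $K^p\theta^{l(2-p)}\le(\theta^2\epsilon)^l$.
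\end{proof}

The second lemma shows that $J$ accounts for almost all the influence of the competing mask.

\begin{lemma}\label{lem:H}
There is a function $H\ge0$, depending on the scale set, such that $\|H(X,O)\|_2\le C\Lambda\sigma$ and
\[
|f_{O\cup O'}(x)-f_O(x)|\le J(O,O')+H(x,O)\qquad\text{for all $x$ and all }O,O'\in\cM .
\]
\end{lemma}

\begin{proof}
For a single cell $l$, we have $u_l(O\cup O')=u_l(O)+\one\{l\in O'\setminus O\}$. Expanding the products in \eqref{eq:fexp} gives
\begin{equation}\label{eq:diff}
f_{O\cup O'}(x)-f_O(x)=\sum_{\emptyset\ne B\subseteq O'\setminus O}\ \sum_{A\subseteq[d]\setminus B}\gamma^{|A|+|B|}a_{A\cup B}(x)\,u_A(O).
\end{equation}
Group the terms by $i=|A|\ge0$ and $j=|B|\in\{1,\dots,4k\}$. For $|S|=i+j$, put
\[
v_S^{ij}(x)=\begin{cases}
a_S(x),&j\le i,\\
a_S(x)\,\one\{|a_S(x)|>\theta^{j-i}\hat s_S\},&j>i.
\end{cases}
\]
By \eqref{eq:J}, replacing each $a_{A\cup B}$ by $v_{A\cup B}^{ij}$ changes \eqref{eq:diff} by at most $J(O,O')$. The set $O'\setminus O$ has at most $(4k)^j$ subsets of size $j$. After the replacement, Cauchy--Schwarz therefore bounds the modulus of group $(i,j)$ by
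\[
H_{ij}(x,O)=\gamma^{i+j}(4k)^{j/2}
\bigg[\sum_{\substack{B\subseteq[d]\\|B|=j}}\Big(\sum_{\substack{A\subseteq[d]\setminus B\\|A|=i}}v^{ij}_{A\cup B}(x)\,u_A(O)\Big)^2\bigg]^{1/2}.
\]
This does not depend on $O'$. Set $H=\sum_{i,j}H_{ij}$.

Apply \eqref{eq:orth} conditionally on $X$ and the scale set. Each $S$ splits into $A$ and $B$ in at most $2^{i+j}$ ways, so
\[
\E H_{ij}^2\le4\cdot4^j\,2^{i+j}\,\frac{k^j\epsilon^i}{\delta^{i+j}}\sum_{|S|=i+j}\E\,v_S^{ij}(X)^2 .
\]
If $j\le i$, the last sum is at most $\sigma^2$, and
\[
\frac{k^j\epsilon^i}{\delta^{i+j}}=\lambda_1^{2j}\Big(\frac\epsilon\delta\Big)^{i-j}\le\Lambda^{2i}.
\]
If $j>i$, Lemma~\ref{lem:trunc} bounds the sum by $2(\theta^2\epsilon)^{j-i}\sigma^2$, and
\[
\frac{k^j\epsilon^i}{\delta^{i+j}}(\theta^2\epsilon)^{j-i}=\lambda_1^{2i}\lambda_2^{2(j-i)}\le\Lambda^{2j}.
\]
In both cases $\|H_{ij}\|_2\le\sqrt8\,(4\Lambda)^{\max(i,j)}\sigma$. At most $2l$ pairs have $\max(i,j)=l$, so
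$\|H\|_2\le\sqrt8\,\sigma\sum_{l\ge1}2l(4\Lambda)^l\le C\Lambda\sigma$.
\end{proof}

The third lemma shows that a random mask has a small penalty, although the constraint in \eqref{eq:psi} holds for all pairs of masks.

\begin{lemma}\label{lem:psi}
$\|\psi(O)\|_2\le C\Lambda\sigma$.
\end{lemma}

\begin{proof}
Fix the scale set and put $\hat\sigma^2=\sum_{S\ne\emptyset}\hat s_S^2$. We construct a feasible point of \eqref{eq:psi}. For $0\le i<j\le4k$, let
\[
J_{ij}(O,O')=\sum_{|A|=i,\,|B|=j}w_{A,B}\,|u_A(O)|\,\one\{B\subseteq O'\},
\qquad w_{A,B}=\hat s_{A\cup B}\one\{A\cap B=\emptyset\}.
\]
Then $J=\sum_{i<j}\gamma^{i+j}\theta^{j-i}J_{ij}$. For each $(i,j)$, we have $\sum w_{A,B}^2\le2^{i+j}\hat\sigma^2\le4^j\hat\sigma^2$.

For every cell $l$, we have $|u_l(O)|\le u_l(O)+2\epsilon$ and $\one\{l\in O'\}\le u_l(O')+2\epsilon$. Since $w_{A,B}\ge0$, we may substitute these bounds and expand. This gives $J_{ij}\le\sum_{i'\le i,\,j'\le j}Q_{i'j'}$, where
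\[
Q_{i'j'}(O,O')=\sum_{|A'|=i',\,|B'|=j'}w'_{A',B'}\,u_{A'}(O)\,u_{B'}(O'),
\qquad
w'_{A',B'}=(2\epsilon)^{s}\sum_{\substack{A\supseteq A',\,|A|=i\\B\supseteq B',\,|B|=j}}w_{A,B},
\]
and $s=i+j-i'-j'$. The sum defining $w'_{A',B'}$ has at most $d^s$ terms, and each $(A,B)$ occurs in at most $4^j$ such sums. By Cauchy--Schwarz and $d\epsilon^2=k\epsilon$,
\begin{equation}\label{eq:wprime}
\sum_{|A'|=i',\,|B'|=j'}(w'_{A',B'})^2\le16^j(4k\epsilon)^s\hat\sigma^2 .
\end{equation}

Suppose $i'\le j'$. Every $O\in\cM$ satisfies $\sum_lu_l(O)^2\le4k+d\epsilon^2\le5k$, and hence $\sum_{|A'|=i'}u_{A'}(O)^2\le(5k)^{i'}$. Cauchy--Schwarz in $A'$ gives
\[
|Q_{i'j'}(O,O')|\le(5k)^{i'/2}\bigg[\sum_{A'}\Big(\sum_{B'}w'_{A',B'}\,u_{B'}(O')\Big)^2\bigg]^{1/2}.
\]
The right side is a function of $O'$ alone. By \eqref{eq:orth}, its mean square under $\pi$ is at most
$4(5k)^{i'}\epsilon^{j'}\sum(w')^2\le4(5k\epsilon)^{j'}\sum(w')^2$.
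If $i'>j'$, we exchange the roles of the two masks and obtain a function of $O$ alone.

Now $s+\max(i',j')=i+j-\min(i',j')\ge j$ and $5k\epsilon\le1$. By \eqref{eq:wprime}, the bounding function has mean square at most $4(80k\epsilon)^j\hat\sigma^2$ in either case. Let $g_{ij}$ be the sum of these nonnegative functions, of which there are at most $(j+1)^2$. Then
\[
J_{ij}(O,O')\le g_{ij}(O)+g_{ij}(O'),\qquad
\|g_{ij}\|_{L_2(\pi)}\le2(j+1)^2(80k\epsilon)^{j/2}\hat\sigma .
\]
Thus $\sum_{i<j}\gamma^{i+j}\theta^{j-i}g_{ij}$ is feasible in \eqref{eq:psi}. Moreover,
$\gamma^{i+j}\theta^{j-i}(k\epsilon)^{j/2}\le\lambda_1^i\lambda_2^{j-i}\le\Lambda^j$. Since $\sqrt{80}\,\Lambda<0.9$, we conclude that
\[
\|\psi\|_{L_2(\pi)}\le2\hat\sigma\sum_{j\ge1}j(j+1)^2(\sqrt{80}\,\Lambda)^j\le C\Lambda\hat\sigma .
\]
Squaring and using $\E\hat\sigma^2=4\sigma^2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
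Lemma~\ref{lem:H} and the constraint in \eqref{eq:psi} give $T_O(x)\le2\psi(O)+H(x,O)$. Hence
\begin{equation}\label{eq:R}
R(X,Y,O)\le|Y-a_\emptyset(X)|+F(X,O),\qquad
F(x,O)=|f_O(x)-a_\emptyset(x)|+4\psi(O)+2H(x,O).
\end{equation}
By \eqref{eq:fexp} and \eqref{eq:orth}, $\|f_O(X)-a_\emptyset(X)\|_2^2\le4(\epsilon/\delta)\sigma^2\le4\Lambda^2\sigma^2$. Together with Lemmas~\ref{lem:H} and~\ref{lem:psi}, this gives $\|F(X,O)\|_2\le C\Lambda\sigma$.

For (1), take $O\supseteq O^*$ as in Appendix~\ref{app:cover}. By Lemma~\ref{lem:cert}, \eqref{eq:R}, Cauchy--Schwarz and \eqref{eq:pyth},
\[
\|Y-\hat Y\|_2\le\|Y-a_\emptyset(X)\|_2+C\Lambda\sigma\le(1+C^2\Lambda^2)^{1/2}\,r .
\]

For (2), put $n_1=\lfloor(\alpha-\beta)(n+1)\rfloor$ and $n_2=\lfloor\beta(n+1)\rfloor+1$. If $n_1=0$, the bound is infinite. Otherwise $\hat q^+_{\alpha-\beta}$ is the $n_1$th largest value, and $\hat q_\alpha^+$ is the $\lfloor\alpha(n+1)\rfloor$th largest. Let $F^*$ be the $n_2$th largest of the $F(X_i,O_i)$. Since $n_1+n_2-1\le\lfloor\alpha(n+1)\rfloor$, inequality \eqref{eq:R} implies
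\[
\hat q_\alpha^+(\{R_i\}_{i=1}^n)\le\hat q^+_{\alpha-\beta}\big(\{|Y_i-a_\emptyset(X_i)|\}_{i=1}^n\big)+F^* .
\]
Finally, $(F^*)^2\le\sum_iF(X_i,O_i)^2/(\beta n)$, so $\E F^*\le C\Lambda\sigma/\sqrt\beta\le C\Lambda r/\sqrt\beta$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:rate} and~\ref{cor:gauss}}

\begin{proof}
We have $\delta^*/\delta=\lambda_1+\lambda_2^2$. So $\Lambda\to0$ in part (1) of Corollary~\ref{cor:rate}, and $\Lambda\to\infty$ in part (2). The two parts then follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}. As $\theta\ge1$, the condition $\theta k=o(\sqrt d)$ is equivalent to $\delta^*\to0$. If it holds, take $\delta=\sqrt{\delta^*}$. If it fails, every sequence $\delta\to0$ has $\delta/\delta^*\to0$ along a subsequence.

For Corollary~\ref{cor:gauss}, take $p=\log(d/k)\to\infty$. Each $a_S(X)$ is a centered Gaussian, so Assumption~\ref{as:moment} holds with $K=\sqrt p$. This gives the stated $\theta$, together with $L\le Cp$ and $\Lambda\to0$. The residual $Y-a_\emptyset(X)$ is a centered Gaussian with variance at most $r^2$. For fixed $\beta$, the quantile $\hat q^+_{\alpha-\beta}$ of $n$ absolute standard normal variables is bounded in $L_2$ for large $n$, and it converges in probability to $z_{1-(\alpha-\beta)/2}$. Its mean therefore has the same limit. Apply part (2) of Theorem~\ref{thm:upper}, and then let $\beta\downarrow0$.
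\end{proof}

\end{document}
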